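\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{\bf An Elementary Derivation of the Lyapunov Exponents of Hybrid
Stochastic Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bao, Mao and Yuan used large deviations to find the $p$th moment Lyapunov
exponents of a linear Dirichlet heat equation with multiplicative Brownian
noise, whose spatially constant coefficients are switched by an independent
irreducible finite Markov chain. We give a short proof of their theorem, for
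every $p>0$, which needs no large deviation principle, no minimax theorem and
no Perron--Frobenius theorem. It rests on the inequality $e^x\ge1+x$ and on
one explicit test vector. For nonzero initial data with finite moments,
independent of the chain and the noise, it determines the $p$th moment at
times $t\ge1$ up to constant factors.
\end{abstract}

\section{Introduction}

Multiplicative noise can change the stability of a linear system. For
ordinary differential equations this was studied, e.g., by Arnold, Crauel and
Wihstutz \cite{acw}, and for partial differential equations by Kwieci\'nska
\cite{kw} and Caraballo, Liu and Mao \cite{clm}. Xie \cite{xie} computed the
sample and moment exponents of stochastic heat equations from a
representation of the solution.

In a hybrid system the coefficients also jump according to a Markov chain;
see the monographs \cite{my,yz}. Bao, Mao and Yuan \cite{bmy} determined the
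Lyapunov exponents of the hybrid stochastic heat equation \eqref{she} below.
Their main result, \cite[Theorem 5.1]{bmy}, expresses the $p$th moment
exponent through a variational quantity $\Lambda$ built from the
Donsker--Varadhan rate function of the chain. Their proof conditions
successively on the intervals between jumps and then applies the large
deviation theorem of \cite{dv1}. Large deviations are also used for scalar
switching jump diffusions in \cite[Section 4.2]{cwzz}.

The shortest existing route known to us is spectral. Bardet, Gu\'erin and
Malrieu \cite[Proposition 4.1]{bgm} use the Feynman--Kac formula and the
Perron--Frobenius theorem to show that exponential functionals of the chain
grow at a rate given by a principal eigenvalue. The variational formula of
Donsker and Varadhan \cite{dv2} then identifies that eigenvalue with
$\Lambda$. For the matrix form of this formula and related results, see
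Friedland and Karlin \cite{fk}, Nussbaum \cite{nu} and, recently, Pemmasani
\cite[Proposition 2.2]{pe}.

The purpose of this paper is to show that the eigenvalue problem can be
omitted as well. Let $Q$ be the Feynman--Kac matrix, defined in \eqref{Q}.
Directly from the definition of $\Lambda$, for every positive vector $h$ the
vector $Qh-\Lambda h$ has a nonnegative entry and a nonpositive entry. For
\[
h=\int_0^te^{-\Lambda s}e^{sQ}\one\,ds
\]
this says that $e^{\Lambda t}$ lies between the smallest and the largest row
sum of $e^{tQ}$. Irreducibility makes the row sums comparable, and the theorem
follows. We work under the hypotheses of \cite{bmy}, use none of its results,
and obtain two-sided bounds which also cover random initial data.
Remark \ref{credit} identifies the classical ingredients of the argument.

Section 2 fixes the setting and Section 3 solves the equation. Section 4
records the sample exponents for completeness; the argument there is that of
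\cite{bmy}, and it is not needed afterwards. Section 5 contains the new proof,
an example, and the case of several Brownian motions.

\section{Preliminaries}

Let $\mathcal O\subset\mathbb R^d$ be a bounded domain with smooth boundary,
and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $L^2(\mathcal O)$. The Dirichlet Laplacian $A$, with domain
$\mathcal D(A)=H^2(\mathcal O)\cap H_0^1(\mathcal O)$, is self-adjoint. Fix an
orthonormal basis $\{e_n\}_{n\ge1}$ with $-Ae_n=\lambda_ne_n$ and
$0<\lambda_1\le\lambda_2\le\cdots$.

On a probability space with a filtration $\{\mathcal F_t\}$ satisfying the
usual conditions, let $B$ be a real $\mathcal F_t$-Brownian motion. Let $r$ be
an adapted right-continuous Markov chain on $\mathbb S=\{1,\dots,N\}$, with
arbitrary initial law $\nu$ and generator $\Gamma=(\gamma_{ij})$. We assume
that $r$ is irreducible: any state can be reached from any other by jumps of
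positive rate. Its stationary law is denoted by $\pi$. Laws are row vectors,
$\one$ is the column vector of ones, and $h>0$ means that every entry of $h$ is
positive.

We shall use the fact that any generator $C=(c_{ij})$ on $\mathbb S$ has a
stationary law. Indeed, $C\one=0$, so $\rho C=0$ for some real row vector
$\rho\ne0$. With $|\rho|=(|\rho_i|)_i$, the triangle inequality gives
$-c_{jj}|\rho_j|\le\sum_{i\ne j}|\rho_i|c_{ij}$. Thus the entries of $|\rho|C$
are nonnegative. Their sum is $|\rho|C\one=0$, so they vanish. Normalizing
$|\rho|$ gives a law $\mu$ with $\mu C=0$, that is,
\begin{equation}\label{stat}
\sum_{i\ne j}\mu_ic_{ij}(x_j-x_i)=0\qquad\text{for all }x\in\mathbb R^N.
\end{equation}

Given $\alpha,\beta:\mathbb S\to\mathbb R$, with values $\alpha_i,\beta_i$, we
study the It\^o equation
\begin{equation}\label{she}
du(t)=\big[Au(t)+\alpha(r(t))u(t)\big]dt+\beta(r(t))u(t)\,dB(t),
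\qquad u(0)=u^0 .
\end{equation}
Throughout, $u^0$ is $\mathcal F_0$-measurable, takes values in
$\mathcal D(A)$ and satisfies $\E\|u^0\|^p<\infty$ for all $p>0$. Moreover,
$u^0$, $r$ and $B$ are independent. Put $u_n^0=\langle u^0,e_n\rangle$ and,
unless $u^0=0$ a.s.,
\[
n_0=\min\{n:\PP(u_n^0\ne0)>0\}.
\]
For deterministic $u^0$ this is the index of the first nonzero coefficient.

\begin{definition}
A solution of \eqref{she} is an adapted continuous $L^2(\mathcal O)$-valued
process $u$, with $u(t)\in\mathcal D(A)$ a.s.\ for each $t$, which satisfies
the integral form of \eqref{she} in $L^2(\mathcal O)$.
\end{definition}

\begin{definition}
The sample and $p$th moment Lyapunov exponents of $u$ are
\[
\limsup_{t\to\infty}\frac1t\log\|u(t)\|
\quad\text{and}\quad
\limsup_{t\to\infty}\frac1t\log\E\|u(t)\|^p,
\]
with $\log0=-\infty$. Exponential decay, almost sure or in $p$th moment, means
that the corresponding exponent is negative. Exponential stability means
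exponential decay for every $u^0$.
\end{definition}

\section{The Explicit Solution}

As in \cite{xie,bmy}, the solution is a scalar multiple of the deterministic
heat flow. Define
\[
X(t)=\int_0^t\beta(r(s))\,dB(s),\qquad
M(t)=\exp\Big\{\int_0^t\big(\alpha-\tfrac12\beta^2\big)(r(s))\,ds+X(t)\Big\}.
\]

\begin{theorem}\label{explicit}
Equation \eqref{she} has exactly one solution, namely
\begin{equation}\label{sol}
u(t)=M(t)e^{tA}u^0=M(t)\sum_{n\ge1}e^{-\lambda_nt}u_n^0e_n .
\end{equation}
Unless $u^0=0$ a.s., it satisfies, almost surely for all $t\ge0$,
\begin{equation}\label{sandwich}
|u^0_{n_0}|\,e^{-\lambda_{n_0}t}M(t)\le\|u(t)\|
\le\|u^0\|\,e^{-\lambda_{n_0}t}M(t).
\end{equation}
\end{theorem}

\begin{proof}
We suppress the argument $r(t)$. By It\^o's formula,
\[
dM=M(\alpha\,dt+dX),\qquad
d(M^{-1})=M^{-1}\big((\beta^2-\alpha)\,dt-dX\big).
\]
Since $u^0\in\mathcal D(A)$, the path $v(t)=e^{tA}u^0$ stays in
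$\mathcal D(A)$ and is $C^1$ in $L^2(\mathcal O)$, with $v'=Av$. The product
rule shows that $Mv$ is a solution.

Conversely, if $u$ is a solution, then $z=\langle u,e_n\rangle$ satisfies
$dz=(\alpha-\lambda_n)z\,dt+z\,dX$. The product rule now gives
$d(z/M)=-\lambda_n(z/M)\,dt$. Hence $z(t)=M(t)e^{-\lambda_nt}u_n^0$ for each
$n$, which is \eqref{sol}. Finally, \eqref{sandwich} follows from Parseval's
identity, since $u_n^0=0$ a.s.\ for $n<n_0$ and $\lambda_n\ge\lambda_{n_0}$ for
$n\ge n_0$.
\end{proof}

\section{Sample Lyapunov Exponents}

\begin{theorem}[{\cite[Theorem 4.1]{bmy}}]\label{sample}
Let $\kappa=\sum_i\pi_i(\alpha_i-\frac12\beta_i^2)$, and let $u$ solve
\eqref{she}.
\begin{enumerate}
\item[\rm(1)] For deterministic $u^0\ne0$,
\[
\lim_{t\to\infty}\frac1t\log\|u(t)\|=-\lambda_{n_0}+\kappa\quad\text{a.s.}
\]
Thus $u$ decays exponentially a.s.\ exactly when $\kappa<\lambda_{n_0}$.
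\item[\rm(2)] For every $u^0$, the sample exponent is a.s.\ at most
$-\lambda_1+\kappa$. Thus $\kappa<\lambda_1$ implies almost sure exponential
stability.
\end{enumerate}
\end{theorem}

\begin{proof}
The ergodic theorem for irreducible finite chains \cite[Theorem 3.8.1]{no}
states that $t^{-1}\int_0^tf(r(s))\,ds\to\sum_i\pi_if(i)$ a.s.\ for every
$f:\mathbb S\to\mathbb R$. The strong law for martingales
\cite[Theorem 1.6]{my} gives $X(t)/t\to0$ a.s., because $X$ is a continuous
local martingale whose quadratic variation grows at most linearly. Therefore
$t^{-1}\log M(t)\to\kappa$ a.s., and both claims follow from
\eqref{sandwich}. The case $u^0=0$ a.s.\ is trivial.
\end{proof}

\section{$p$th Moment Lyapunov Exponents}

Fix $p>0$ and set
\begin{equation}\label{Q}
g_i=g(i)=p\alpha_i+\frac{p(p-1)}2\beta_i^2,\qquad
Q=\Gamma+\operatorname{diag}(g_1,\dots,g_N).
\end{equation}
For a law $\mu$ on $\mathbb S$, the Donsker--Varadhan rate function is
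\[
I(\mu)=-\inf_{w>0}\sum_{i,j}\frac{\mu_i\gamma_{ij}w_j}{w_i}.
\]
We use nothing about $I$ beyond this definition. The quantity appearing in
\cite{bmy} is
\begin{equation}\label{Lambda}
\Lambda=\sup_\mu\Big\{\sum_ig_i\mu_i-I(\mu)\Big\}
=\sup_\mu\inf_{w>0}F(\mu,w),
\end{equation}
where $\mu$ ranges over the laws on $\mathbb S$ and
\[
F(\mu,w)=\sum_i\mu_i\frac{(Qw)_i}{w_i}.
\]
Note that $e^{tQ}$ has positive entries for $t>0$. Indeed, for large $c$ the
matrix $Q+c\,\Id$ is nonnegative and irreducible, and
$e^{tQ}=e^{-ct}\sum_kt^k(Q+c\,\Id)^k/k!$.

The first lemma is the usual Feynman--Kac formula.

\begin{lemma}\label{FK}
For $t\ge0$ we have $\E M(t)^p=\nu e^{tQ}\one$.
\end{lemma}

\begin{proof}
Given the path of $r$, the variable $X(t)$ is centred Gaussian with variance
$\int_0^t\beta^2(r(s))\,ds$. Hence
\[
\E[M(t)^p\mid r]=G_t:=\exp\int_0^tg(r(s))\,ds.
\]
Let $P_t(i,j)=\E_i[G_t\,1_{\{r(t)=j\}}]$, where the subscript indicates that
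the chain starts at $i$. Then $\E M(t)^p=\nu P_t\one$, and $P_{t+s}=P_tP_s$ by
the Markov property. As $t\downarrow0$, right continuity and bounded
convergence give $\E_i|G_t-1-tg_i|=o(t)$. Thus
$P_t(i,j)=(1+tg_i)\PP_i(r(t)=j)+o(t)$, that is, $P_t=\Id+tQ+o(t)$. Letting
$n\to\infty$ in $P_t=(P_{t/n})^n$ yields $P_t=e^{tQ}$.
\end{proof}

The next two lemmas replace the large deviation theorem.

\begin{lemma}\label{bracket}
For every vector $h>0$,
\[
\min_i\frac{(Qh)_i}{h_i}\le\Lambda\le\max_i\frac{(Qh)_i}{h_i}.
\]
In particular, $\Lambda$ is finite.
\end{lemma}

\begin{proof}
For the upper bound take $w=h$ in \eqref{Lambda}. For the lower bound, let
$\mu$ be a stationary law of the generator with off-diagonal entries
$c_{ij}=\gamma_{ij}h_j/h_i$. Write an arbitrary $w>0$ as $w_i=h_ie^{x_i}$. The
diagonal of $Q$ cancels in the following difference, and \eqref{stat} gives
\[
F(\mu,w)-F(\mu,h)=\sum_{i\ne j}\mu_ic_{ij}\big(e^{x_j-x_i}-1\big)
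\ge\sum_{i\ne j}\mu_ic_{ij}(x_j-x_i)=0 .
\]
So $\Lambda\ge\inf_{w>0}F(\mu,w)=F(\mu,h)\ge\min_i(Qh)_i/h_i$.
\end{proof}

\begin{lemma}\label{growth}
Let $\delta>0$ be the smallest entry of $e^{-\Lambda}e^{Q}$, and let
$y(t)=e^{-\Lambda t}e^{tQ}\one$. Then, for every $i$, we have
$y_i(t)\le\delta^{-1}$ for $t\ge0$ and $y_i(t)\ge\delta$ for $t\ge1$.
\end{lemma}

\begin{proof}
For $t>0$ the vector $h=\int_0^ty(s)\,ds$ is positive, and
\[
Qh-\Lambda h=\int_0^ty'(s)\,ds=y(t)-\one .
\]
Lemma \ref{bracket} therefore gives
\[
\min_iy_i(t)\le1\le\max_iy_i(t),
\]
which also holds at $t=0$. Since $y(t+1)=e^{-\Lambda}e^Qy(t)$ and $y(t)>0$,
each entry of $y(t+1)$ is at least $\delta\max_iy_i(t)$. Hence, for all
$t\ge0$,
\[
\delta\le\delta\max_iy_i(t)\le\min_iy_i(t+1)\le1 .
\]
Both bounds are contained in this chain of inequalities.
\end{proof}

We now prove \cite[Theorem 5.1]{bmy}. Part (1) is stated there for
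deterministic $u^0$ and without the bounds \eqref{twosided}.

\begin{theorem}\label{main}
Let $p>0$, let $u$ solve \eqref{she} under the assumptions of Section 2, and
let $\Lambda$ be given by \eqref{Lambda}.
\begin{enumerate}
\item[\rm(1)] Suppose that $\PP(u^0\ne0)>0$; for instance, let $u^0$ be
deterministic and nonzero. Then, for $t\ge1$,
\begin{equation}\label{twosided}
\delta\,\E|u^0_{n_0}|^p\le e^{(p\lambda_{n_0}-\Lambda)t}\,\E\|u(t)\|^p
\le\delta^{-1}\E\|u^0\|^p ,
\end{equation}
with $\delta$ as in Lemma \ref{growth}. Consequently,
\[
\lim_{t\to\infty}\frac1t\log\E\|u(t)\|^p
=-p\lambda_{n_0}+\sup_\mu\Big\{\sum_ig_i\mu_i-I(\mu)\Big\},
\]
and the $p$th moment decays exponentially exactly when
$\Lambda<p\lambda_{n_0}$.
\item[\rm(2)] For every $u^0$,
\[
\limsup_{t\to\infty}\frac1t\log\E\|u(t)\|^p
\le-p\lambda_1+\sup_\mu\Big\{\sum_ig_i\mu_i-I(\mu)\Big\}.
\]
Thus $\Lambda<p\lambda_1$ implies exponential stability in $p$th moment.
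\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemmas \ref{FK} and \ref{growth}, the number
$e^{-\Lambda t}\E M(t)^p=\nu y(t)$ lies in $[\delta,\delta^{-1}]$ for $t\ge1$.
Raise \eqref{sandwich} to the power $p$ and take expectations. Since $u^0$ is
independent of $M$, we obtain \eqref{twosided}. Its outer terms are positive
and finite and do not depend on $t$, so the limit follows.

(2) If $u^0=0$ a.s., the exponent is $-\infty$. Otherwise apply (1) and
$\lambda_{n_0}\ge\lambda_1$.
\end{proof}

\begin{remark}\label{credit}
The individual devices above are classical. If $\Lambda$ is already known to
be the principal eigenvalue of $Q$, then Lemma \ref{bracket} is Collatz's
inclusion \cite{co}. Its proof uses convexity in the variables $\log w_i$ and
the Doob transform with rates $\gamma_{ij}h_j/h_i$, both standard in work on
the Donsker--Varadhan formula; see \cite{dv2,fk,nu,ct}. Integration along an
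orbit is a familiar way to construct Lyapunov functions, and the use of
$\delta$ is a Doeblin-type minorization. Two-sided bounds for $\E G_t$, in
terms of the principal eigenvalue, appear in \cite[Proposition 4.1]{bgm}.

What we have not seen elsewhere is the combination in Lemma \ref{growth}, in
which the bounds for the variational quantity itself are applied to the
integrated orbit. A short version of the spectral proof consists of
Lemma \ref{FK}, the Perron--Frobenius theorem, and the computation of
Lemma \ref{bracket} with $h$ equal to the Perron vector. Here the three
displays in the proof of Lemma \ref{growth} take the place of the
Perron--Frobenius theorem, and no optimization problem has to be solved.
\end{remark}

\begin{remark}\label{spectral}
The known spectral description of $\Lambda$ is a consequence of the proof. In
the maximum row sum norm,
$e^{\Lambda t}\le\|e^{tQ}\|_\infty\le\delta^{-1}e^{\Lambda t}$ for $t\ge0$. By
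Gelfand's formula the spectral radius of $e^Q$ is $e^\Lambda$. Hence $\Lambda$
is the largest real part of an eigenvalue of $Q$.
\end{remark}

\begin{example}
We use the data of \cite[Example 4.1]{bmy}: $\mathcal O$ is the interval
$(0,\pi)$, $u^0=e_1$, $N=2$, $\alpha=(2,1)$, $\beta=(1,1)$, $\gamma_{12}=4$ and
$\gamma_{21}=q>0$. Here $\lambda_{n_0}=1$, and the sample exponent is
$(q-4)/(2q+8)$. By Theorem \ref{main} and Remark \ref{spectral}, the $p$th
moment exponent is
\[
\frac{p(p-1)}2+\frac{p-4-q+\sqrt{(p-4+q)^2+16q}}2 .
\]
At $p=1$ this equals $\frac12\big(\sqrt{(q+3)^2+4q}-(q+3)\big)>0$. So for
$0<q<4$ almost every path decays exponentially, while $\E\|u(t)\|$ grows
exponentially.
\end{example}

Finally, we recover \cite[Theorems 5.2 and 5.3]{bmy}. Let
$B=(B_1,\dots,B_m)$ be a standard $m$-dimensional Brownian motion, keep the
other assumptions of Section 2, and consider
\begin{equation}\label{multi}
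du(t)=\big[Au(t)+\alpha(r(t))u(t)\big]dt
+\sum_{k=1}^m\beta^{(k)}(r(t))u(t)\,dB_k(t),
\end{equation}
with $u(0)=u^0$ and $\beta^{(k)}:\mathbb S\to\mathbb R$.

\begin{theorem}
Theorems \ref{explicit}, \ref{sample} and \ref{main} hold for \eqref{multi},
with
\[
X(t)=\sum_{k=1}^m\int_0^t\beta^{(k)}(r(s))\,dB_k(s),\qquad
\beta_i^2=\sum_{k=1}^m\beta^{(k)}(i)^2 .
\]
\end{theorem}

\begin{proof}
The noise term of \eqref{multi} is again $u\,dX$. The proofs above use three
properties of $X$. It is a continuous local martingale with quadratic
variation $\int_0^t\beta^2(r(s))\,ds$. Given $r$, the variable $X(t)$ is centred
Gaussian with that variance. The pair $(r,X)$ is independent of $u^0$. All
three hold for the present $X$, so the proofs apply unchanged.
\end{proof}

\end{document}
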